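# A square-root barrier for summary-powered prediction under distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup summaries from a target population can improve a predictor trained on a randomly shifted source. Existing guarantees let the sample sizes diverge while the number of summaries is held fixed, and they suggest that finer summaries are always better. We determine how many subgroups can actually be used. Let $K$ be the number of subgroups, $m$ the number of randomly reweighted regions, and $\kappa$ the approximation error of the regions, which the random shift model requires only to vanish. We show that the best estimator guarantees a fraction of order $1/(1+\tau^2)$ of the oracle gain, where $\tau=\operatorname{Var}(W)\kappa K/\sqrt m$. When $\tau\to0$, a new bias-corrected update attains the full gain for $K$ as large as $o(m/\log m)$, without knowing the law of the shift, and no estimator guarantees more. When $\tau\to\infty$, no estimator guarantees any improvement over source-only training. This happens already for least squares with three binary variables, even if the summaries explain 99% of the gradient variance. The barrier is absent under i.i.d. sampling, so random shift is not equivalent to a loss of sample size.

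## 1 Introduction

An analyst often has individual records from one population and only a table of subgroup counts and means from the population where predictions are needed. Zhang and Rothenhäusler (2026) proposed SAGE for this situation. It regresses source gradients on subgroup features, converts the source-target differences in those features into a gradient, and takes a damped Newton step. Under the random shift model, SAGE reduces target risk and is optimal among linear adjustments. Its risk depends on the source only through the effective sample size $n_{\rm eff}=(1/n_s+\delta^2_{\rm dist})^{-1}$, where $\delta^2_{\rm dist}$ is the strength of the shift.

That theory needs many summaries, because they are used to estimate $\delta^2_{\rm dist}$. Yet it sends the sample sizes to infinity first, so fitting one regression per subgroup costs nothing. This leaves three questions. Can a nonlinear method do better than SAGE? How many summaries can any method use? And is a randomly shifted sample really as good as an i.i.d. sample of size $n_{\rm eff}$?

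The retail example of Zhang and Rothenhäusler (2026) shows that the scale matters. It has 50 subgroups and 5000 source records, so $\sqrt{n_{\rm eff}}<71$. A regression fitted within one of $K$ subgroups produces a bias of order $K/n_{\rm eff}$, and these biases need not cancel. They match the standard error once $K$ is of order $\sqrt{n_{\rm eff}}$. With i.i.d. data, sample splitting removes them. Under random shift, every part of the source sample carries the same perturbation. We show that this difficulty belongs to the problem itself and find exactly when it can be overcome.

**Contribution.**

1. **A sharp threshold.** The fraction of the oracle gain that can be guaranteed lies between $1/(1+C\tau^2)$ and $1/(1+c\tau^2)$ (Theorem 1). If the approximation error is only known to vanish, the threshold is $K\asymp\sqrt{n_{\rm eff}}$.

2. **An estimator that reaches it.** SAGE can be infinitely worse than source-only training when $K\gg\sqrt{n_{\rm eff}}$ (Proposition 1). We correct its bias to all orders, using the subgroup counts to learn the required cumulants of the shift (Theorem 2). The resulting confidence intervals need no iterated limit.

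3. **A lower bound over all estimators.** Beyond the threshold, source-only training is asymptotically minimax, including the constant, on families where the summaries explain almost all of the gradient (Theorem 3). Below the threshold, the same theorem shows that the oracle SAGE risk is the minimax risk.

**Paper outline.** Section 2 gives the model and Section 3 discusses earlier work. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Setting

An observation is $D=(X,y,A)$, where $X\in\mathbb R^L$ and $A=(A_1,\dots,A_K)$ indicates membership in exactly one of $K$ subgroups. Write $z=(1,X^\top,y)^\top$ and let $Z$ stack the vectors $A_gz$. We observe $n_s$ records from a source distribution $P_s$. From an independent sample of size $n_t$ from the target distribution $P_t$, we observe only $\hat E_t[Z]$, that is, the subgroup counts and means.

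The goal is to estimate $\theta_t=\arg\min_{\theta\in\Theta}E_t[\ell(\theta;D)]$. Put $\psi=\nabla_\theta\ell(\theta_t;D)$ and $H=E_t[\nabla_\theta^2\ell(\theta_t;D)]$. Let $\hat\theta_{\rm init}$ be the source empirical risk minimizer and $\hat H_s$ the source Hessian at $\hat\theta_{\rm init}$. We scale subgroup moments as
$$P_gf=K\,E_t[A_gf],\qquad \hat P_{s,g}f=K\,\hat E_s[A_gf],\qquad \hat P_{t,g}f=K\,\hat E_t[A_gf],$$
and set $G_g=P_g(zz^\top)$, $\hat G_g=\hat P_{s,g}(zz^\top)$ and $\Delta_g=\hat P_{t,g}z-\hat P_{s,g}z$. In this notation SAGE is
$$\hat\theta_{\rm SAGE}(\gamma)=\hat\theta_{\rm init}-\gamma\hat H_s^{-1}\frac1K\sum_g\hat P_{s,g}\{\nabla_\theta\ell(\hat\theta_{\rm init})z^\top\}\,\hat G_g^{-1}\Delta_g .$$

### 2.1 Random distribution shift and its resolution

The probability space is divided into $m$ unobserved regions of equal target probability. Let $Q_j$ be the law of $D$ in region $j$. Then
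$$P_t=\frac1m\sum_{j=1}^mQ_j,\qquad P_s=\frac{\sum_jW_jQ_j}{\sum_jW_j},$$
where the weights $W_j$ are i.i.d. with mean one and variance $\sigma^2$. Given the weights, the source records are i.i.d. from $P_s$. As in Jeong and Rothenhäusler (2025), the regions partition the underlying probability space, so $D$ may be discrete. We call $\mathsf Q=(Q_1,\dots,Q_m)$ a *configuration*.

The model assumes that region averages approximate functions of the data in $L^2$, at no particular rate. We give this error a name and require
$$E_t\big\|(Z,\psi)-E_t[(Z,\psi)\mid\text{region}]\big\|_2^2\le\kappa. \tag{1}$$

We take one limit, $m\to\infty$. With $M=m/K$, assume
$$\frac m{n_s}\to c_s,\quad \frac m{n_t}\to c_t,\quad \kappa\to0,\quad \frac{\min(K,M)}{\log m}\to\infty,\quad \tau_m:=\frac{\sigma^2\kappa K}{\sqrt m}\to\tau\in[0,\infty],$$
where $c_s,c_t\in(0,\infty)$. Let $\mathcal M_m$ be the set of configurations that satisfy (1) and the boundedness conditions in Appendix A.1, which involve one constant $C_0$.

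### 2.2 The oracle gain

The scaled excess risk of an estimator is
$$\mathcal R(\hat\theta)=m\,E\big[E_t\ell(\hat\theta;D)-E_t\ell(\theta_t;D)\big],$$
where the outer expectation is over the weights and both samples.

Let $\Xi$ be the projection of $\psi$ on $Z$, so that $\Xi=P_g(\psi z^\top)G_g^{-1}z$ in subgroup $g$. Since $\delta^2_{\rm dist}=\sigma^2/m$, the ratio $m/n_{\rm eff}$ tends to $v=c_s+\sigma^2$. For fixed $K$, Zhang and Rothenhäusler (2026) show that SAGE has mean asymptotic excess risk
$$J(\gamma)=\tfrac12\operatorname{tr}\big[H^{-1}\{v\operatorname{Var}_t(\psi-\gamma\Xi)+c_t\gamma^2\operatorname{Var}_t(\Xi)\}\big].$$
This is minimized at $\gamma^*=v/(v+c_t)$. We use the same formula as the benchmark for growing $K$, and define the *oracle gain*
$$\Gamma=J(0)-J(\gamma^*)=\tfrac12v\gamma^*\operatorname{tr}\{H^{-1}\operatorname{Var}_t(\Xi)\}.$$
The quantities $\mathcal R$, $J$ and $\Gamma$ all depend on the configuration.

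## 3 Related Work

**Random distribution shift.** The model is due to Jeong and Rothenhäusler (2025). Optimality results for it concern restricted classes, such as weighted risk minimizers (Jeong & Rothenhäusler, 2026) and linear summary adjustments (Zhang & Rothenhäusler, 2026). We know of no earlier lower bound over all estimators. Jin and Rothenhäusler (2026) allow flexible outcome models that are fitted independently of the perturbation. They perturb the target, so source data provide such fits. When the source is perturbed, our results show that this independence cannot be replaced by consistency of the fit.

**Adjustment with many auxiliary variables.** Calibration and entropy balancing also use target moments (Deville & Särndal, 1992; Hainmueller, 2012; Sheng et al., 2026). The accumulation of bias over strata is classical (Cochran, 1977), and square-root conditions appear for plug-in regression adjustment (Zhang et al., 2019; Lei & Ding, 2021). Under a known sampling design they can be relaxed by higher-order corrections (Liu et al., 2017; Song, 2025). We borrow from that work the idea of expanding an inverse Gram matrix and debiasing each term. Our corrected products are a multivariate form of the Lévy–Sheffer polynomials (Schoutens, 2000), with coefficients estimated from the summaries.

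**Unknown dependence.** Shared weights make source records dependent. Kojevnikov and Song (2023) prove impossibility results for large clusters. Here the clusters have bounded expected size and the variance is estimable. Balkus et al. (2026) give conditions under which cross-fitting remains valid for correlated units. We exhibit a problem in which neither cross-fitting nor any other method recovers the oracle gain. The last step of that proof is a van Trees argument (Gill & Levit, 1995).

## 4 The limits of prediction from many summaries

### 4.1 One index determines the attainable gain

Fix $g_0>0$. The largest fraction of the oracle gain that can be guaranteed is
$$F_m=\sup_{\hat\theta}\ \inf_{\mathsf Q\in\mathcal M_m:\ \Gamma\ge g_0}\ \frac{J(0)-\mathcal R(\hat\theta)}{\Gamma}.$$
The supremum is over all $\Theta$-valued functions of the source records and target summaries. They may be randomized and may depend on $m$, $\kappa$ and the law of $W$.

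By the *binary least-squares problem* we mean
$$X_1,X_2,y\in\{-1,1\},\qquad \ell(\theta;D)=\tfrac12(y-\theta X_1)^2,\qquad \Theta=[-1,1],$$
with the counts and the means of all three variables reported for every subgroup.

**Theorem 1 (Attainable fraction of the oracle gain).** *There are constants $c,C\in(0,\infty)$, not depending on the sequences $K$ and $\kappa$, such that the following hold.*

*(i) For every prediction problem,*
$$\liminf_mF_m\ge\frac1{1+C\tau^2}.$$

*(ii) For the binary least-squares problem and any $g_0<v\gamma^*/2$,*
$$\limsup_mF_m\le\frac1{1+c\tau^2}.$$

*In particular, for that problem $F_m\to1$ if and only if $\tau=0$, and $F_m\to0$ if and only if $\tau=\infty$.*

The proof is in Appendix A.2. Three cases show what the theorem says.

1. **Few subgroups.** If $K=O(\sqrt m)$, then $\tau=0$ however slowly $\kappa$ vanishes. The full oracle gain is attainable, and no nonlinear method guarantees more.

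2. **Many subgroups under shift.** If $K/\sqrt m\to\infty$ and $\sigma^2>0$, then $\tau=\infty$ for some $\kappa\to0$. The random shift assumption alone then guarantees no gain at all. This holds however large the constant $n_s/m$ is.

3. **Many subgroups without shift.** Replace the source by an i.i.d. sample of size $n_{\rm eff}$ from $P_t$. The function $J$ is unchanged, but now $\tau=0$ for every $K=o(m/\log m)$. Two experiments with the same effective sample size can therefore have $F_m\to0$ and $F_m\to1$.

### 4.2 SAGE is biased once $K$ reaches $\sqrt m$

Let $\operatorname{lev}(D)=z^\top G_g^{-1}z$ for $D$ in subgroup $g$.

**Proposition 1 (Bias of SAGE).** *For fixed $\gamma$, along any sequence of configurations in $\mathcal M_m$,*
$$\hat\theta_{\rm SAGE}(\gamma)-\theta_t=-H^{-1}\{\hat E_s\psi+\gamma(\hat E_t-\hat E_s)\Xi\}+\frac{\gamma vK}{m}H^{-1}E_t[(\psi-\Xi)\operatorname{lev}]+o_p\Big(\frac1{\sqrt m}+\frac Km\Big).$$

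The proof is in Appendix A.4. The fixed-$K$ expansion thus remains valid for $K=o(\sqrt m)$, and this condition cannot be weakened. In the binary problem, let equally large subgroups all have law $(1+\theta_tX_1y)/8$ with $\theta_t=1/2$. Then $\Xi=0$ and $E_t[\psi\operatorname{lev}]=2\theta_t=1$. The bias is $\gamma vK/m$, which dominates the error of $\hat\theta_{\rm init}$ when $K\gg\sqrt m$.

### 4.3 A corrected update removes the bias to all orders

The population version of $\Delta_g$ is zero. Hence any polynomial in the subgroup moments that contains the factor $\Delta_g$ has population value zero, and it suffices to estimate that polynomial without bias. We therefore replace $G^{-1}$ by
$$\Pi_q(G)=C_0^{-1}\sum_{i=0}^q(I-G/C_0)^i.$$
The truncation affects only the variance.

For $b=(b_2,\dots,b_{q+2})$ and $b_1=1$, define the *corrected product*
$$[f_1,\dots,f_k]_{g,b}=\sum_{\pi}\prod_{I\in\pi}b_{|I|}\,\hat P_{s,g}(f_I),\qquad f_I=\prod_{i\in I}f_i,$$
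where $\pi$ ranges over the partitions of $\{1,\dots,k\}$. The empty product is one. For example,
$$[f_1,f_2]_{g,b}=\hat P_{s,g}f_1\,\hat P_{s,g}f_2+b_2\hat P_{s,g}(f_1f_2).$$
For a polynomial in source moments, $[\,\cdot\,]_b$ means that each product $\prod_i\hat P_{s,g}f_i$ is replaced by its corrected version. Target moments are treated as coefficients. The corrected gradient is
$$\tilde\Psi(\theta,b)=\frac1K\sum_g\Big[\hat P_{s,g}\{\nabla_\theta\ell(\theta)z^\top\}\,\Pi_q(\hat G_g)\,\Delta_g\Big]_b .$$

The right value of $b$ depends on the cumulants of $W$. We estimate it by making the corrected powers of the count differences average to zero. Let $(n)_i$ be a falling factorial, $n_t(g)$ the target count of subgroup $g$, and $1^{(i)}$ a list of $i$ constant functions equal to one. Set
$$U_k(b)=\frac1K\sum_g\sum_{i=0}^k\binom ki\,[1^{(i)}]_{g,b}\,(-K)^{k-i}\frac{(n_t(g))_{k-i}}{(n_t)_{k-i}} .$$
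Since $K^{-1}\sum_g\hat P_{s,g}1=1$, the function $U_k(b)$ equals $b_k$ plus a polynomial in $b_2,\dots,b_{k-1}$. The equations $U_k(b)=0$ can therefore be solved by substitution.

> **Algorithm 1: Corrected SAGE**
>
> *Input:* source records, target summaries, a degree $q\ge0$, and a damping factor $\beta\in[0,1]$.
>
> 1. Solve $U_2(\hat b)=\dots=U_{q+2}(\hat b)=0$.
> 2. Set $\hat\nu=\max(-\hat b_2,0)/K$ and $\hat\gamma=\hat\nu/(\hat\nu+1/n_t)$.
> 3. Return $\tilde\theta$, the projection onto $\Theta$ of $\hat\theta_{\rm init}-\beta\hat\gamma\hat H_s^{-1}\tilde\Psi(\hat\theta_{\rm init},\hat b)$. If $\hat H_s$ is singular, return $\hat\theta_{\rm init}$.

Here $\hat\nu$ estimates $1/n_{\rm eff}$. The algorithm uses neither $m$, nor the regions, nor the law of $W$.

**Theorem 2 (Risk of corrected SAGE).** *Let $\tau<\infty$. There is a constant $C_1$, not depending on $q$, $\beta$ or the sequences $K$ and $\kappa$, such that*
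$$\limsup_m\sup_{\mathsf Q\in\mathcal M_m}\{\mathcal R(\tilde\theta)-J(\beta\gamma^*)\}\le C_1\{\beta^2\tau^2+(1-C_0^{-2})^q\}.$$

When $\tau=0$, taking $\beta=1$ and letting $q$ grow slowly enough attains the oracle risk uniformly. Inference is valid for every fixed $q$. Let $\hat\psi=\nabla_\theta\ell(\hat\theta_{\rm init};D)$, let $\hat\Xi=\hat P_{s,g}(\hat\psi z^\top)\Pi_q(\hat G_g)z$ in subgroup $g$, and put
$$\hat V=\hat H_s^{-1}\big\{\hat\nu\,\widehat{\operatorname{Var}}_s(\hat\psi-\hat\gamma\hat\Xi)+n_t^{-1}\hat\gamma^2\,\widehat{\operatorname{Var}}_s(\hat\Xi)\big\}\hat H_s^{-1}.$$

**Corollary 1 (Confidence intervals).** *Let $\tau=0$ and $\beta=1$. Along any sequence in $\mathcal M_m$ with $(H^{-1}\operatorname{Var}_t(\psi)H^{-1})_{jj}$ bounded away from zero, the interval $\tilde\theta_j\pm z_{1-\alpha/2}\hat V_{jj}^{1/2}$ covers $\theta_{t,j}$ with probability tending to $1-\alpha$.*

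Both results are proved in Appendix A.3.

### 4.4 No estimator crosses the barrier

**Theorem 3 (Lower bound).** *Consider the binary least-squares problem and fix $R\in(0,1)$. There are a constant $c>0$, not depending on the sequences $K$ and $\kappa$, and finite families $\mathcal H_m\subset\mathcal M_m$ such that*
$$\liminf_m\ \inf_{\hat\theta}\max_{\mathsf Q\in\mathcal H_m}\mathcal R(\hat\theta)\ \ge\ \frac v2\Big(1-\frac{\gamma^*R^2}{1+c\tau^2}\Big).$$
*Uniformly over $\mathcal H_m$, we have $J(0)\to v/2$, $\Gamma\to v\gamma^*R^2/2$, and*
$$\sup_{f:\ \operatorname{Var}_t(f)=1}E_t\{f(D)-E_t[f(D)\mid\text{region}]\}^2\to0. \tag{2}$$

The summaries explain a fraction $R^2$ of the gradient variance on these families. If $R$ and $\gamma^*$ are near one, the oracle removes almost all of the excess risk. When $\tau=\infty$, no estimator removes any of it in the worst case. By (2), the isotropic variance formula of the random shift model holds asymptotically for all functions at once, so the barrier does not come from a failure of the model.

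The idea is as follows. The useful regression slope in subgroup $g$ is a three-way interaction $u_g$, which varies across subgroups. The oracle correction is proportional to $\sum_gu_g\Delta_{g,X_2}$. A vanishing fraction of regions is arranged to add a small covariance, of unknown size $\mu$, between the error in estimating $u_g$ and $\Delta_{g,X_2}$. The arrangement is chosen so that the score for $\mu$ is asymptotically proportional to the oracle correction. A large observed correction can then be explained equally well by a chance shift, which should be undone, or by a different $\mu$, which should be ignored. Appendix A.5 makes this precise.

## 5 Discussion

The effective sample size describes a randomly shifted source correctly when few quantities are learned from it. When many are learned, a second feature of the shift matters: how finely its regions resolve the data. Using $K\gg\sqrt m$ subgroups at full efficiency requires the additional assumption $\kappa=o(\sqrt m/K)$. Under that assumption, Algorithm 1 suffices.

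The lower bound is a worst-case statement, driven by slopes that differ across subgroups. Gains that survive merging the subgroups into $O(\sqrt m)$ groups remain available. The bound concerns a perturbed source and a fixed target, and does not apply to the reverse convention of Jin and Rothenhäusler (2026).

The upper bound assumes bounded data and weights, and disjoint subgroups of comparable size. For $0<\tau<\infty$ the constants in Theorem 1 do not match. All results are asymptotic, and we have not studied Algorithm 1 numerically.

# Appendix

## A Details of main results

### A.1 Technical conditions and notation

The law of $W$ is fixed and supported in a compact subset of $(0,\infty)$. The dimension $L$ and the compact convex set $\Theta\subset\mathbb R^p$ are fixed. For a constant $C_0\ge2$, the class $\mathcal M_m$ consists of the configurations that satisfy (1) and the following.

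1. Almost surely $\|z\|_2\le C_0$, and $C_0^{-1}I\preceq G_g\preceq C_0I$ for every $g$.
2. Almost surely $\ell(\cdot;D)$ is convex and three times continuously differentiable on $\Theta$, with derivatives of orders zero to three bounded by $C_0$.
3. We have $H\succeq C_0^{-1}I$, and $\Theta$ contains the ball of radius $1/C_0$ around $\theta_t$.

Write $\mathsf K(x)=\log Ee^{xW}=x+\sigma^2x^2/2+\cdots$. The remaining notation in this subsection is used for the upper bounds. All estimates there are uniform over $\mathcal M_m$, and constants may depend on $q$ unless stated otherwise. Put
$$\lambda=\frac{n_s}m,\qquad v_m=\frac1\lambda+\sigma^2,\qquad \omega=\sqrt{\frac{\log m}M},\qquad \eta=\frac{\sigma^2\kappa}M=\frac{\tau_m}{\sqrt m}.$$

**Resolution of polynomials.** Suppose that, within each subgroup, $f$ is a polynomial in $(z,\psi)$ with bounded degree and coefficients. Then
$$\frac1m\sum_j\Big\{\operatorname{Var}_{Q_j}(f)+\sum_g\operatorname{Var}_{Q_j}(A_gf)\Big\}\le C\kappa. \tag{3}$$
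To see this, write each variance as half the mean squared difference at two independent draws $D,D'$. If they lie in the same subgroup, use that $f$ is Lipschitz in $(z,\psi)$. Otherwise, use that $f$ is bounded and $\|Z-Z'\|_2^2\ge2$.

**Poissonization.** Extend the source sample to an infinite conditionally i.i.d. sequence. Given $W$, draw $N^*\sim\text{Poisson}(\lambda\sum_jW_j)$ independently of it. The first $N^*$ records form a Poisson process with intensity $\lambda\sum_jW_jQ_j$. Unconditionally, they are a superposition of $m$ independent point processes, one for each region. A star on a statistic means that its source sums run to $N^*$, with the divisor $n_s$ unchanged. Note that $E(N^*-n_s)^2=O(m)$.

**A good event.** Let $\mathcal F$ be the set of monomials in $(z,\psi)$ of degree at most $2q+3$. Let $Y_g$ collect $\hat P_{s,g}f$ for $f\in\mathcal F$, together with $\hat P_{t,g}z$. Let $y_g$ be the corresponding vector of $P_g$-moments.

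The sum $M^{-1}\sum_j(W_j-1)Q_j(A_gf)$ has terms bounded by $C/M$ and variance at most $C/M$. Apply Bernstein's inequality to such sums, and then to the samples given $W$. This gives an event $\mathcal E$ of probability at least $1-m^{-4}$ on which
$$\max_g(\|Y_g-y_g\|+\|Y_g^*-y_g\|)\le C\omega,\qquad \|\hat E_s\psi\|+\|\hat E_s\nabla^2_\theta\ell(\theta_t)-H\|\le C\sqrt{\log m/m}.$$
The same tail bounds show that $Y_g-y_g$ and $Y_g^*-y_g$ are $O(M^{-1/2})$ in every $L^r$. On $\mathcal E$, convexity and Taylor's theorem give
$$\hat\theta_{\rm init}-\theta_t=-H^{-1}\hat E_s\psi+O(\log m/m),\qquad \hat H_s=H+o(1). \tag{4}$$
We write $V=O_2(a)$ if $E[\|V\|^2\mathbf 1_{\mathcal E}]=O(a^2)$, and define $o_2$ in the same way.

### A.2 Proof of Theorem 1

(i) Since $\Xi$ is a projection of $\psi$,
$$J(\beta\gamma^*)=J(0)-(2\beta-\beta^2)\Gamma.$$
Let $\tau<\infty$, $C=C_1/g_0$ and $\beta=1/(1+C\tau^2)$. Theorem 2 gives
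$$\liminf_m F_m\ge2\beta-\beta^2(1+C\tau^2)-C(1-C_0^{-2})^q=\beta-C(1-C_0^{-2})^q.$$
Now let $q\to\infty$. If $\tau=\infty$, use $\hat\theta_{\rm init}$. Its risk is $J(0)+o(1)$ by (4) and (8) below, neither of which involves $\tau$.

(ii) Choose $R$ with $v\gamma^*R^2/2>g_0$, restrict the infimum to $\mathcal H_m$, and apply Theorem 3. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We use Lemmas 1 and 2 of Appendix B. Lemma 2 also defines $b^\circ$, $d_g$ and $\mathcal D_g$.

**(Estimating $b$).** Let $\bar U_k(b)=EU_k^*(b)$. Like $U_k$, it equals $b_k$ plus a polynomial in $b_2,\dots,b_{k-1}$ with bounded coefficients. Let $\bar b$ solve $\bar U_2=\dots=\bar U_{q+2}=0$.

The factor $K^i(n_t(g))_i/(n_t)_i$ is independent of the source and has mean $(P_g1)^i$. Also, $\sum_i\binom ki(-1)^{k-i}\binom il$ equals one if $l=k$ and zero otherwise. Hence Lemma 2 gives, whenever $b-b^\circ=O(\eta)$,
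$$\bar U_k(b)=b_k-b_k^\circ+\mathbf 1\{k=2\}\frac1K\sum_g\mathcal D_g(1,1)+o(\eta).$$
At $b=b^\circ$ this is $O(\eta)$, so $\bar b-b^\circ=O(\eta)$ by triangularity. Applying it again at $b=\bar b$ yields
$$|\bar b_2-b_2^\circ|\le C\eta+o(\eta),\qquad \bar b_k-b^\circ_k=o(\eta)\quad(k\ge3), \tag{5}$$
where $C$ does not depend on $q$. In particular, $\bar b=O(1/M)$.

The $g$th summand of $U_k(\bar b)$ is therefore $(\hat P_{s,g}1-\hat P_{t,g}1)^k$ plus a polynomial in $Y_g$ with coefficients $O(1/M)$. Lemma 1 gives $U_k(\bar b)=O_2(\omega/\sqrt m)$. Also $U_k(\bar b)=O(\omega)$ on $\mathcal E$. On that event the triangular system has bounded coefficients, so $\|\hat b-\bar b\|\le C\max_k|U_k(\bar b)|$. Thus
$$\hat b-\bar b=O_2(\omega/\sqrt m),\qquad \hat b=O(\omega)\ \text{ on }\mathcal E. \tag{6}$$
We have $b_2^\circ=-v_m/M$ and $M\omega/\sqrt m=\sqrt{\log m/K}\to0$. Hence $m\hat\nu\to v$ and $\hat\gamma\to\gamma^*$ in probability.

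**(Linearizing the corrected gradient).** Each product in $\tilde\Psi$ contains the gradient exactly once. So $\tilde\Psi(\theta,\hat b)=\hat E_s[w(D)\nabla_\theta\ell(\theta;D)]$ for weights $w$ that do not depend on $\theta$. On $\mathcal E$ they satisfy
$$w=z^\top\Pi_q(\hat G_g)\Delta_g+O(\|\hat b\|)=O(\omega).$$
By (4) and (6), it follows that
$$\tilde\Psi(\hat\theta_{\rm init},\hat b)=\tilde\Psi(\theta_t,\bar b)+o_2(m^{-1/2}).$$

Let $\Xi_q=P_g(\psi z^\top)\Pi_q(G_g)z$ in subgroup $g$. Subtract $P_g(\psi z^\top)\Pi_q(G_g)\Delta_g$ from the $g$th summand of $\tilde\Psi(\theta_t,\bar b)$. The difference is a polynomial whose gradient at $y_g$ is $O(1/M)$. Since $E\Delta_g^*=0$, Lemma 1 gives
$$\tilde\Psi(\hat\theta_{\rm init},\hat b)=(\hat E_t-\hat E_s)\Xi_q+\mathsf b+o_2(m^{-1/2}),\qquad \mathsf b=E\tilde\Psi^*(\theta_t,\bar b). \tag{7}$$

**(Bounding the bias).** Apply Lemma 2 to each monomial of
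$$(\mathsf A,G,d)\mapsto\mathsf A\,\Pi_q(G)(P_gz-d),$$
where the arguments stand for the source moments of $\psi z^\top$, $zz^\top$ and $z$. The leading terms sum to the value of this polynomial at the population moments, which is zero. By (5), the terms with $|I|\ge3$ contribute $o(\eta)$. The terms with $|I|=2$ sum to half the Hessian of the polynomial, contracted with the quantities $d_g(I)$.

At $d=P_gz$, this Hessian involves only $P_g(\psi z^\top)$, $\Pi_q(G_g)$ and the first derivative of $\Pi_q$ at $G_g$. These are bounded uniformly in $q$, because $\|I-G_g/C_0\|\le1-C_0^{-2}$. The pairs $I$ involve only monomials of degree at most two. By (3) and (5),
$$\|\mathsf b\|\le C\eta+o(\eta)$$
with $C$ independent of $q$. Thus $\limsup_m\sqrt m\|\mathsf b\|\le C\tau$.

**(Computing the risk).** For bounded scalar $f$ with $E_tf=0$,
$$\hat E_sf=(\hat E_s-E_s)f+\frac1m\sum_j(W_j-1)Q_jf+O_{L^4}(1/m). \tag{8}$$
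The two leading terms are centered, uncorrelated and $O(m^{-1/2})$ in $L^4$. Their variances are
$$\frac{E_tf^2+o(1)}{n_s}\qquad\text{and}\qquad\frac{\sigma^2}m\Big\{E_tf^2-\frac1m\sum_j\operatorname{Var}_{Q_j}f\Big\}.$$

Put $\gamma=\beta\gamma^*$. Since $\hat\gamma$ is bounded and consistent, (4) and (7) give
$$\tilde\theta-\theta_t=-H^{-1}\{\hat E_s\psi+\gamma(\hat E_t-\hat E_s)\Xi_q+\gamma\mathsf b\}+o_2(m^{-1/2}). \tag{9}$$
Here the projection onto $\Theta$ is inactive on $\mathcal E$, because the update is $O(\omega)$.

On $\mathcal E$ the excess risk is $\frac12(\tilde\theta-\theta_t)^\top H(\tilde\theta-\theta_t)\{1+o(1)\}$. The complement contributes $O(m^{-3})$ to $\mathcal R$. The vector $\mathsf b$ is deterministic, so (3), (8) and (9) give
$$\mathcal R(\tilde\theta)=J_q(\gamma)+\tfrac12\gamma^2m\,\mathsf b^\top H^{-1}\mathsf b+o(1),$$
where $J_q$ is $J$ with $\Xi_q$ in place of $\Xi$. Finally, $\|\Xi_q-\Xi\|_\infty\le C(1-C_0^{-2})^q$ with $C$ independent of $q$. This proves Theorem 2.

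**(Confidence intervals).** If $\tau=0$, then $\sqrt m\,\mathsf b\to0$. By (8), the linear term in (9) is a sum of a weight term, a source sampling term and a target sampling term. The Lindeberg theorem applies to the first and third. It applies to the second conditionally on $W$, with an asymptotically nonrandom variance. The sum is therefore asymptotically normal.

The scaled variance of coordinate $j$ is at least $\frac{vc_t}{v+c_t}(H^{-1}\operatorname{Var}_t(\psi)H^{-1})_{jj}+o(1)$. On $\mathcal E$, the functions $\hat\psi$ and $\hat\Xi$ are uniformly close to $\psi$ and $\Xi_q$. By (8), $m\hat V_{jj}$ is then consistent for this variance. Slutsky's theorem completes the proof. ∎

### A.4 Proof of Proposition 1

As in Appendix A.3, replacing $\hat\theta_{\rm init}$ by $\theta_t$ in the SAGE gradient costs $o_p(m^{-1/2})$. With $\varepsilon=\psi-\Xi$, the resulting gradient is
$$(\hat E_t-\hat E_s)\Xi+\frac1K\sum_g\hat P_{s,g}(\varepsilon z^\top)\hat G_g^{-1}\Delta_g .$$
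Since $P_g(\varepsilon z^\top)=0$, replacing $\hat G_g$ by $G_g$ costs at most $C\omega K^{-1}\sum_g\|Y_g-y_g\|^2=o_p(1/M)$. Each summand is then a polynomial with zero gradient at $y_g$. By Lemma 1, their average equals its Poissonized mean up to $o_p(m^{-1/2})$.

Conditioning on $W$ gives
$$\operatorname{Cov}(\hat P^*_{s,g}f,\hat P^*_{s,g}f')=\frac{v_m}MP_g(ff')+\mathcal D_g(f,f').$$
By (3), the Poissonized mean is $-(v_m/M)E_t[\varepsilon\operatorname{lev}]+O(\kappa/M)$. Combining this with (4) proves the claim. ∎

### A.5 Proof of Theorem 3

We construct a prior that depends on a small $\epsilon>0$. In this proof and in Appendix B.3, constants written as $C$ do not depend on $\epsilon$. Those implicit in $O(\cdot)$ and $o(\cdot)$ may.

**(Subgroup distributions).** Write $x=(x_1,x_2,x_3)=(X_1,X_2,y)$. For $S\subseteq\{1,2,3\}$, let $\chi_S(x)=\prod_{i\in S}x_i$, and abbreviate $\star=\{1,2,3\}$. Define
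$$p_u(x)=\frac18\sum_Su_S\chi_S(x),\qquad u_\emptyset=1 .$$
Choose $\bar u\in(R,1)$ and a smooth, even, strictly positive density $\varphi$ on $[-\bar u,\bar u]$ with second moment $R^2$. For $\epsilon<(1-\bar u)/12$, let $\mathcal U\subset\mathbb R^7$ be the box on which $|u_\star|\le\bar u$ and the other six coordinates are at most $\epsilon$ in absolute value. On this box, $p_u\ge(1-\bar u)/16$.

Choose a smooth $\zeta:\mathcal U\to[0,1]$ that is even in $u_\star$ and has compact support in the interior. Choose it so that $E(1-\zeta)^2<\epsilon^2$ under the density proportional to $\varphi(u_\star)$. Define
$$a(u)=\frac1{\varphi(u_\star)}\int_{u_\star}^{\bar u}r\,\zeta(r,u_{-\star})\,\varphi(r)\,dr .$$
The integrand is odd in $r$, so $a$ also has compact support in the interior. Moreover,
$$\partial_\star(\varphi a)=-\varphi\zeta u_\star,\qquad |a|\le1/\min\varphi. \tag{10}$$

**(The prior).** Let $\mu_0=\frac12\min\varphi$. Draw $\mu$ from the density $\varpi(\mu)=\mu_0^{-1}\cos^2\{\pi\mu/(2\mu_0)\}$ on $[-\mu_0,\mu_0]$. Its Fisher information is $I_0=\pi^2/\mu_0^2$. If $\tau>0$, set
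$$B=\lceil\kappa M\rceil,\qquad \rho=\frac{\kappa M}{64B}.$$
If $\tau=0$, set $B=\rho=0$. In both cases $B=o(M)$.

Give subgroup $g$ a fixed number $M_g\in\{\lfloor M\rfloor,\lceil M\rceil\}$ of regions, with $\sum_gM_g=m$. Increasing $u_S$ by $8/M_g$ adds $\chi_S$ to the vector $M_gp_u$. Hence $M_gp_u$ is integer-valued on some translate of $(8/M_g)\mathbb Z^7$. Given $\mu$, generate the subgroups independently as follows.

1. Draw $u=u_g$ from the points of this grid in $\mathcal U$, with probability proportional to $\varphi(u_\star)$.
2. For each $x$, let $M_gp_u(x)-B$ regions be point masses at $x$.
3. Arrange the other $8B$ regions in $B$ independent *blocks* of eight. With probability $1-\rho$, a block consists of the eight point masses. With probability $\rho\{1\pm\mu a(u)\}/2$, it is *mixed of type $\pm$*. Such a block consists of four copies of each of
$$\tfrac18\{1+\tfrac12(\chi_2\pm\chi_\star)\}\qquad\text{and}\qquad\tfrac18\{1-\tfrac12(\chi_2\pm\chi_\star)\}.$$

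Every block puts total mass one on each $x$. The target law in subgroup $g$ is therefore $p_{u_g}$, whatever the block types are.

**(The prior concentrates on the class).** We have $H=1$, $\psi=\theta_t-\chi_{13}$, and
$$\theta_t=\sum_g\frac{M_g}mu_{g,13}\in[-\epsilon,\epsilon].$$
The eigenvalues of $G_g$ are within $3\epsilon+o(1)$ of one. The conditions of Appendix A.1 thus hold for large $m$.

Each mixed block contributes at most $32/m$ to the left side of (1). If $\tau>0$, the number of mixed blocks is binomial with mean $\kappa m/64\gg\sqrt m$. So (1) fails with probability $o(1/m)$. Each $Q_j$ in subgroup $g$ is at most $Cp_{u_g}$, so the left side of (2) is at most $CB/M\to0$.

In subgroup $g$, we have $|\Xi+u_{g,\star}X_2|\le C\epsilon$. Apply Hoeffding's inequality to $\sum_g(M_g/m)u_{g,\star}^2$ and use $K\gg\log m$. Outside an event of probability $o(1/m)$,
$$|J(0)-v/2|+|\Gamma-v\gamma^*R^2/2|\le C\epsilon .$$
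Let $\mathcal H_m^\epsilon$ be the finite set of configurations in the support of the prior that satisfy this inequality and (1). Since $\mathcal R\le2m$, the maximum risk over $\mathcal H_m^\epsilon$ is at least the Bayes risk minus $o(1)$.

**(Reduction to independent subgroups).** Poissonize as in Appendix A.1, but with $\lambda=(1+m^{-1/4})n_s/m$. The Poissonized sample contains the original sample except with probability $o(1/m)$. It therefore suffices to bound the Bayes risk for the Poissonized sample.

By sufficiency and Jensen's inequality, we may take the estimator to be a nonrandomized function of three things for each subgroup: the source counts $N_g\in\mathbb N^8$, the target count $n_t(g)$, and the target sum $T_g\in\mathbb Z^3$ of the vectors $x$.

The target counts are independent of the configuration and the source. With probability tending to one, they satisfy $n_t(g)/M=1/c_t+o(1)$ for all $g$. Condition on such counts. Given $\mu$, the subgroups are then independent.

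For a function $h$ on $\{-1,1\}^3$, put
$$e_g(h)=\langle N_g,h\rangle/\lambda-M_g\langle p_{u_g},h\rangle.$$
Given the configuration, $e_g(\chi_S)$ has mean zero and variance $M\{v+o(1)\}$. Let $\hat\theta_0=\sum_g\langle N_g,\chi_{13}\rangle/(\lambda m)$ and
$$\xi=\sqrt m(\hat\theta_0-\theta_t)=m^{-1/2}\sum_ge_g(\chi_{13}).$$
Then $E\xi^2\to v$. The Bayes risk of $\hat\theta$ is $\frac12E(\xi-V)^2$, where $V=\sqrt m(\hat\theta_0-\hat\theta)$ is a function of the data.

**(The information inequality).** Let $\hat\xi=E[\xi\mid\text{data},\mu]$, and let $\mathcal S$ be the score of the data for $\mu$. Given $\mu$, both are sums of independent centered terms, one per subgroup. Write $\bar\Gamma=v\gamma^*R^2$ and $\epsilon'=C\epsilon+o(1)$. Lemma 3 gives
$$\|\hat\xi\|_2\le\bar\Gamma^{1/2}+\epsilon',\qquad\text{and, if }\tau>0,\qquad \Big\|\hat\xi-\frac{32v}{\tau_m}\mathcal S\Big\|_2\le\epsilon'. \tag{11}$$

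Since $\varpi$ vanishes at the endpoints,
$$E[V(\mathcal S+\varpi'/\varpi)]=\int\partial_\mu\{\varpi(\mu)E[V\mid\mu]\}\,d\mu=0.$$
Let $\tau>0$. For any $w\in[0,1]$, this identity and (11) imply
$$|E[V\xi]|=|E[V\hat\xi]|\le\Big|E\Big[V\Big\{(1-w)\hat\xi-w\frac{32v}{\tau_m}\frac{\varpi'}{\varpi}\Big\}\Big]\Big|+\epsilon'\|V\|_2 .$$
The two terms in braces are orthogonal, because $E[\hat\xi\mid\mu]=0$. Also,
$$\min_{w\in[0,1]}\Big\{(1-w)^2\bar\Gamma+w^2\frac{(32v)^2I_0}{\tau_m^2}\Big\}=\frac{\bar\Gamma}{1+c\tau_m^2},\qquad c=\frac{\bar\Gamma}{(32v)^2I_0}.$$
By Cauchy–Schwarz,
$$|E[V\xi]|^2\le\Big\{\frac{\bar\Gamma}{1+c\tau^2}+C\epsilon+o(1)\Big\}EV^2 .$$
If $\tau=0$, this follows directly from the first bound in (11). Minimizing over $\|V\|_2$ gives
$$E(\xi-V)^2\ge v-\frac{\bar\Gamma}{1+c\tau^2}-C\epsilon-o(1).$$
The constant $c$ does not depend on $\epsilon$. Taking $\mathcal H_m=\mathcal H_m^{\epsilon_m}$ with $\epsilon_m\to0$ slowly enough completes the proof. ∎

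## B Proofs of supporting results

### B.1 Concentration of second-order terms

**Lemma 1.** *Let $\Phi_g$ be deterministic polynomials with bounded degrees and coefficients, such that $\|\nabla\Phi_g(y_g)\|=O(1/M)$ uniformly in $g$. Then*
$$\frac1K\sum_g\Phi_g(Y_g)=\frac1K\sum_gE\Phi_g(Y_g^*)+O_2(\omega/\sqrt m).$$

*Proof.* Let $\tilde\Phi_g$ be $\Phi_g$ composed with the projection onto the ball of radius $C\omega$ around $y_g$. It is globally $O(\omega)$-Lipschitz. On $\mathcal E$ it agrees with $\Phi_g$ at both $Y_g$ and $Y_g^*$.

One record changes $K^{-1}\sum_g\tilde\Phi_g$ by $O(\omega/m)$. Passing from $Y_g$ to $Y_g^*$ therefore costs $O(\omega|N^*-n_s|/m)$, which is $O_2(\omega/\sqrt m)$.

The starred average is a function of $m$ independent point processes and $n_t$ independent target records. The number of points in each process has a bounded second moment. By the inequality of Efron and Stein (1981), the variance of the average is $O\{(m+n_t)\omega^2/m^2\}=O(\omega^2/m)$.

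Finally, $Y_g^*$ has bounded moments, so
$$|E\tilde\Phi_g(Y_g^*)-E\Phi_g(Y_g^*)|\le CP(\mathcal E^c)^{1/2}=O(m^{-2}).\qquad∎$$

### B.2 Means of corrected products

Define
$$\mathcal D_g(f,f')=-\frac{\sigma^2}{M^2}\sum_j\operatorname{Cov}_{Q_j}(A_gf,A_gf').$$
By (3), $K^{-1}\sum_g|\mathcal D_g(f,f')|\le C\eta$ for $f,f'\in\mathcal F$.

Let $\mathsf C(x)=\mathsf K(\lambda(e^{x/\lambda}-1))=x+v_mx^2/2+\cdots$, and let $\mathsf C^{-1}$ be its inverse power series. Define $b^\circ$ by
$$\sum_{l\ge1}b_l^\circ\frac{x^l}{l!}=M\,\mathsf C^{-1}(x/M).$$
Then $b_1^\circ=1$, $b_2^\circ=-v_m/M$ and $b_l^\circ=O(M^{1-l})$.

**Lemma 2.** *Let $b$ be deterministic with $b-b^\circ=O(\eta)$. Let $f_1,\dots,f_k$, with $k\le q+2$, be monomials whose product lies in $\mathcal F$. Then*
$$E[f_1,\dots,f_k]^*_{g,b}=\prod_iP_gf_i+\sum_{|I|\ge2}d_g(I)\prod_{i\notin I}P_gf_i+r_g,$$
*where $K^{-1}\sum_g|r_g|=O(\eta/\sqrt M)$. Here $d_g(I)=(b_{|I|}-b^\circ_{|I|})P_gf_I$, with $\mathcal D_g(f_i,f_l)$ added when $I=\{i,l\}$.*

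*Proof.* Put $f=A_g\sum_it_if_i$, where the $t_i$ are commuting formal variables with $t_i^2=0$. All series below are then finite sums. The corrected product is the coefficient of $t_1\cdots t_k$ in
$$\exp\Big\{\hat P^*_{s,g}\Big(\sum_lb_lf^l/l!\Big)\Big\}.$$

First take $b=b^\circ$. Since $K/n_s=1/(\lambda M)$, the exponent equals $\lambda^{-1}\sum_{i\le N^*}\mathsf C^{-1}(f(D_i)/M)$. Let
$$h=\lambda\big[\exp\{\mathsf C^{-1}(f/M)/\lambda\}-1\big],$$
so that $\mathsf K(h)=f/M$. By the Laplace functional of the Poisson process, the exponential has conditional mean $\exp(\sum_jW_jQ_jh)$. Its unconditional mean is therefore
$$\exp\Big\{\sum_j\mathsf K(Q_jh)\Big\}=\exp\Big[\sum_it_iP_gf_i+\sum_j\{\mathsf K(Q_jh)-Q_j\mathsf K(h)\}\Big]. \tag{12}$$

Put $\kappa_g=M^{-1}\sum_j\sum_{f'\in\mathcal F}\operatorname{Var}_{Q_j}(A_gf')$. Then $\kappa_g\le C$, and $K^{-1}\sum_g\kappa_g\le C\kappa$ by (3).

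In the last sum of (12), the linear part of $\mathsf K$ cancels. The other cumulants of $W$ are $O(\sigma^2)$. The coefficient of $\prod_{i\in I}t_i$ is thus $O(\sigma^2M^{-|I|})$ times a bounded combination of terms
$$\sum_j\Big\{\prod_lQ_j(A_gf_{I_l})-Q_j(A_gf_I)\Big\},$$
where $(I_l)$ is a partition of $I$. Each summand telescopes into covariances with bounded coefficients. By Cauchy–Schwarz, the coefficient is $O(\sigma^2\kappa_gM^{1-|I|})$. It vanishes for $|I|=1$, and it equals $\mathcal D_g(f_i,f_l)$ for $I=\{i,l\}$. Expanding (12) proves the claim at $b^\circ$, with $r_g=O(\sigma^2\kappa_g/M^2)$.

In general, the mean is a polynomial in $b$ with bounded coefficients. Since $b^\circ_l=O(1/M)$ for $l\ge2$, and $Y_g^*-y_g=O(M^{-1/2})$ in every $L^r$, its derivative in $b_l$ at $b^\circ$ is
$$\sum_{|I|=l}P_gf_I\prod_{i\notin I}P_gf_i+O(M^{-1/2}).$$
A first-order expansion, with remainder $O(\eta^2)$, completes the proof. ∎

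### B.3 The oracle correction is a nuisance score

We use the construction of Appendix A.5. Fix $\mu$ and one subgroup, whose target count is $n=M\{1/c_t+o(1)\}$. Drop the index $g$. Let $\hat e=E[e(\chi_{13})\mid N,T]$, and let $\mathcal S$ be the score of $(N,T)$ for $\mu$.

**Lemma 3.** *Uniformly in $\mu$ and in the subgroup,*
$$\|\hat e\|_2\le\{R\sqrt{v\gamma^*}+C\epsilon+o(1)\}\sqrt M .$$
*If $\tau>0$, then also*
$$\Big\|\hat e-\frac{32vM}{\sigma^2\kappa}\mathcal S\Big\|_2\le\{C\epsilon+o(1)\}\sqrt M .$$

*Proof.* Since $M_g/M\to1$, we write $M$ for $M_g$. Then $B\rho=\kappa M\{1+o(1)\}/64$ if $\tau>0$. By duality it suffices to test against bounded functions $f(N,T)$ with $Ef^2\le1$. All estimates are uniform over such $f$.

Let $E_u$ denote expectation given $u$, under which $N$ and $T$ are independent. Put $\|f\|_u=(E_uf^2)^{1/2}$. Error terms in identities at a fixed $u$ carry a factor $\|f\|_u$, which we omit. Its prior mean is at most one.

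**(Source differences).** Let $\mathbf 1_x$ be the unit vector at $x$. Define commuting operators
$$\nabla_xf=\lambda\{f(N+\mathbf 1_x,T)-f(N,T)\},\qquad \nabla_S=\frac18\sum_x\chi_S(x)\nabla_x,$$
so that $\nabla_x=\sum_S\chi_S(x)\nabla_S$. Adding a region with law $Q$ to the source acts on $f$ by the operator
$$Ee^{W\langle Q,\nabla\rangle}=e^{\mathsf K(\langle Q,\nabla\rangle)}.$$

Say that $\Phi=\sum_\alpha c_\alpha\nabla^\alpha$, with multi-indices over $x$, has *order $d$* if $c_\alpha=0$ for $|\alpha|<d$ and $|c_\alpha|\le C^{1+|\alpha|}/\alpha!$. Orders add under multiplication. Since $W$ is bounded, the operators of regions and blocks have order zero.

Given the weights and block types, the counts $N_x$ are independent Poisson variables with means $\lambda\mathsf m_x$, where $\mathsf m_x\ge M/C$. The conditional mean of $\nabla^\alpha f$ is the $\alpha$th derivative, in $\mathsf m$, of the conditional mean of $f$. By the norm formula for Charlier polynomials (see Schoutens, 2000), this functional has $L^2$ norm $\{\lambda^{|\alpha|}\alpha!/\mathsf m^\alpha\}^{1/2}$. Summing over $\alpha$ gives, for $\Phi$ of order $d$,
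$$|E_u\Phi f|\le CM^{-d/2}\|f\|_u. \tag{13}$$

Let $E_u^\circ$ be the law obtained by deleting a bounded number of regions or blocks from the source. The deleted part contributes no record with probability bounded away from zero. Hence $E_u^\circ f^2\le CE_uf^2$, and (13) also holds with $E_u^\circ$ on the left.

If the deleted part has operator $\mathsf g$, then $E_u=E_u^\circ\mathsf g$. For $\mathsf h$ of order zero, let $(\mathsf h/\mathsf g)_{<k}$ be the Taylor polynomial of $\mathsf h/\mathsf g$ of degree below $k$. The operator $\mathsf h-\mathsf g(\mathsf h/\mathsf g)_{<k}$ has order $k$, so
$$E_u^\circ\mathsf h\Phi f=E_u(\mathsf h/\mathsf g)_{<k}\Phi f+O(M^{-(d+k)/2}). \tag{14}$$

The operators $\mathsf g_\pm$ of the mixed blocks satisfy
$$\log\mathsf g_\pm=4\mathsf K\{\nabla_\emptyset+\tfrac12(\nabla_2\pm\nabla_\star)\}+4\mathsf K\{\nabla_\emptyset-\tfrac12(\nabla_2\pm\nabla_\star)\}.$$
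Put $\mathsf d=(\mathsf g_+-\mathsf g_-)/2$. This operator has order two, is odd in $\nabla_\star$, and has leading term $2\sigma^2\nabla_\star\nabla_2$. The operator of a random block is $\bar{\mathsf g}+\rho\mu a(u)\mathsf d$, where $\bar{\mathsf g}=1+8\nabla_\emptyset+\cdots$ depends on neither $u$ nor $\mu$.

**(Target summaries).** Let $x^{(1)},\dots,x^{(n)}$ be the target records. Their score for $u_S$ is
$$\mathsf s_S=\sum_{i\le n}\frac{\chi_S(x^{(i)})}{8p_u(x^{(i)})}.$$
We claim that, for $S\ne\emptyset$,
$$|E_u[\mathsf s_Sf]|\le CM^{1-|S|/2}\|f\|_u. \tag{15}$$

Condition on $N$. By symmetry, $E_u[\mathsf s_Sf]$ is $n/8$ times the integral of $f$ against the signed measure $\chi_S(x^{(1)})\prod_{i\ge2}p_u(x^{(i)})$. Write $S=\{i_1,\dots,i_k\}$. For $l=2,\dots,k$, exchange coordinate $i_l$ between records $1$ and $l$. This bijection preserves $T$.

After the exchange, the signed measure on the first $k$ records is odd in $x^{(l)}_{i_l}$ for every $l\le k$. It therefore sums to zero over each of these records. Its density with respect to $p_u^{\otimes k}$ is thus a bounded, completely degenerate kernel. Since $f$ is symmetric in the records, we may replace the kernel by its $U$-statistic. That statistic is an average of $\binom nk$ orthogonal bounded terms, so its $L^2$ norm is at most $Cn^{-k/2}$. This proves (15).

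Let $u'$ be $u$ with $u_S$ increased by $8/M$, and let $\mathcal T_u$ be the law of $T$. Along the segment from $u$ to $u'$, the likelihood ratio of the target records is at most $(1+C/M)^n\le C$. Integrating (15) along this segment shows that, as a functional on $L^2(\mathcal T_u)$,
$$\|\mathcal T_{u'}-\mathcal T_u\|=O(M^{-|S|/2}). \tag{16}$$
Expanding the likelihood ratio in orthogonal products also gives
$$\prod_{i\le n}\frac{p_{u'}(x^{(i)})}{p_u(x^{(i)})}=1+\frac8M\mathsf s_S+O_{L^2}(1/M). \tag{17}$$

**(Averaging over unreported directions).** Let $\Phi$ have order $d$. Moving from $u$ to $u'$ makes three changes.

First, four point masses are replaced by four others. The ratio of their operators is
$$\exp\Big\{\sum_x\chi_S(x)\mathsf K(\nabla_x)\Big\}=1+8\nabla_S+\mathsf q_S+\cdots,\qquad \mathsf q_S=32\nabla_S^2+4\sigma^2\sum_{S'}\nabla_{S'}\nabla_{S'\triangle S}.$$
We apply (14) with $k=3$.

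Second, each block operator changes by $O(\rho/M)\mathsf d$. Change the blocks one at a time. The type probabilities change by factors $1+O(1/M)$, so the intermediate laws have bounded likelihood ratios. By (13), the total effect is $O(B\rho M^{-1}M^{-(d+2)/2})=O(\kappa M^{-1-d/2})$.

Third, the target law changes. By (13), (16) and independence, the effect is $O(M^{-(d+|S|)/2})$. Together,
$$(E_{u'}-E_u)\Phi f=E_u(8\nabla_S+\mathsf q_S)\Phi f+O\big(M^{-(d+|S|)/2}+\kappa M^{-1-d/2}\big). \tag{18}$$

For smooth $w$ with compact support in the interior of $\mathcal U$, define
$$\Lambda[w,\Phi]=\frac{\sum_uw(u)E_u\Phi f}{\sum_u\varphi(u_\star)}=E\Big[\frac w\varphi\,\Phi f\Big],$$
where the sums run over the grid. Multiply (18) by $w(u)/\sum_u\varphi(u_\star)$ and sum over $u$. Summation by parts turns the left side into
$$-\frac8M\Lambda[\partial_Sw,\Phi]+O(M^{-2-d/2}).$$
Using (13), we obtain
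$$\Lambda[w,\nabla_S\Phi]=O(M^{-1-d/2})\qquad\text{whenever }|S|\ge2. \tag{19}$$
This is smaller than the bound (13) by a factor $M^{-1/2}$.

Now take $S=\star$. One of $S'$ and its complement has at least two elements. So every monomial of $\mathsf q_\star$ has a factor covered by (19), and $\Lambda[w,\mathsf q_\star\Phi]=O(M^{-(d+3)/2})$. Hence
$$\Lambda[w,\nabla_\star\Phi]=-\frac1M\Lambda[\partial_\star w,\Phi]+o(M^{-1-d/2}). \tag{20}$$

For $S=\{2\}$ and $\Phi=1$, use (17) for the third change. The interaction between the source change and the target change is $O(1/M)$, by (13) and (16). The same summation gives
$$M\Lambda[w,\nabla_2]=-E\Big[\frac w\varphi\,\mathsf s_2f\Big]+O(1). \tag{21}$$

**(The source error).** Decompose
$$e(h)=\sum_xh(x)(N_x/\lambda-\mathsf m_x)+\sum_j(W_j-1)\langle Q_j,h\rangle .$$
The Poisson identity gives
$$E[(N_x/\lambda-\mathsf m_x)f\mid\mathsf m]=(\mathsf m_x/\lambda)E[\nabla_xf\mid\mathsf m].$$
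We have $\mathsf m_x=Mp_u(x)+O_{L^2}(\sqrt M)$. By the conditional form of (13), replacing $\mathsf m_x$ by $Mp_u(x)$ costs $O(1)$.

In the second sum, the regions in blocks have total $L^2$ norm $O(\sqrt B)=o(\sqrt M)$. For any other region, which is a point mass at some $x$, apply (14) with $\mathsf h=E[(W-1)e^{W\nabla_x}]$ and $k=2$. This gives
$$E_u[(W_j-1)f]=\sigma^2E_u\nabla_xf+O(1/M).$$
Summing these contributions,
$$E_u[e(\chi_{S'})f]=vM\sum_Su_{S\triangle S'}\,E_u\nabla_Sf+o(\sqrt M). \tag{22}$$

Write $\simeq$ for equality up to $\{C\epsilon+o(1)\}\sqrt M$, and put
$$\mathcal Lf=vM\,E[\zeta u_\star\nabla_2f].$$
In (22), every coefficient other than $u_\emptyset$ and $u_\star$ is at most $\epsilon$, and (13) handles those terms. For $S'=\{1,3\}$ or $S'=\{2\}$, the two remaining terms involve $\nabla_2$ and $\nabla_{13}$. After weighting by $\zeta$ or $\zeta u_\star$, the $\nabla_{13}$ term is $O(1)$ by (19). Therefore
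$$E[e(\chi_{13})f]\simeq E[\zeta e(\chi_{13})f]\simeq\mathcal Lf,\qquad E[\zeta u_\star e(\chi_2)f]\simeq\mathcal Lf. \tag{23}$$

**(The first claim).** Let $e'=\sum_{i\le n}\{\chi_2(x^{(i)})-u_2\}$. Expanding $p_u(\chi_2-u_2)$ in the functions $\chi_S$ gives
$$e'=\sum_{S\ne\emptyset}(u_{S\triangle\{2\}}-u_2u_S)\mathsf s_S.$$
Thus $e'$ differs from $\mathsf s_2+u_\star\mathsf s_{13}$ by at most $C\epsilon\sqrt M$ in $L^2$. By (15) and (21),
$$-vE[\zeta u_\star e'f]\simeq\mathcal Lf.$$
Combining this with (23),
$$E[\hat ef]\simeq E\big[\zeta u_\star\{\gamma^*e(\chi_2)-(1-\gamma^*)ve'\}f\big].$$
Given $u$, the variables $e(\chi_2)$ and $e'$ are independent and centered. The multiplier of $f$ therefore has second moment at most
$$MR^2\{(\gamma^*)^2v+(1-\gamma^*)^2v^2/c_t+o(1)\}=M\{v\gamma^*R^2+o(1)\}.$$
This proves the first claim.

**(The second claim).** Only the block operators depend on $\mu$. Hence
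$$E[\mathcal Sf]=\partial_\mu Ef=B\rho\,E[a(u)\,E_u^\circ\mathsf df],$$
where one block is deleted. If $\mathsf g$ is the operator of that block, then
$$(\mathsf d/\mathsf g)_{<4}=2\sigma^2\nabla_\star\nabla_2+\nabla_\star\mathsf q'$$
for a homogeneous quadratic $\mathsf q'$ that does not depend on $u$. Apply (14) with $k=4$, then (19), then (20) with (10):
$$\begin{aligned}
E[\mathcal Sf]&=B\rho\{2\sigma^2\Lambda[\varphi a,\nabla_\star\nabla_2]+O(M^{-2})\}\\
&=\frac{2\sigma^2B\rho}M\{\Lambda[\varphi\zeta u_\star,\nabla_2]+o(M^{-1/2})\}\\
&=\frac{\sigma^2\kappa}{32vM}\{\mathcal Lf+o(\sqrt M)\}.
\end{aligned}$$
Comparing with (23) proves the second claim. ∎
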